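# Modular Refinement in Assume-Guarantee Synthesis Is Undecidable under Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of assume-guarantee synthesis (AGS) can be changed one process at a time. We ask whether one solution can be turned into another by such replacements, with every intermediate pair again a solution. We show that this is undecidable for one fixed two-process sketch whose specification is an invariant. The processes take turns, and the only hidden information is three local bits of one process. When a sequence of replacements exists, neither its length nor the memory it needs has a computable bound. With an LTL safety specification, one local bit suffices. This is optimal: if the processes take turns and see all state variables, any two solutions for next-free LTL specifications are at most four replacements apart. Four replacements also suffice for arbitrary two-process sketches if an unused shared bit is added. If all solutions must be memoryless, the problem is PSPACE-complete for explicitly given sketches, even for invariants under perfect information. The same construction shows that memoryless AGS is NP-complete in that case, although it had been classified as polynomial.

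## 1 Introduction

The requirements on a concurrent program change over time, and it is costly to rebuild every process after each change. Assume-guarantee synthesis [2] addresses this by producing processes that depend only on each other's specifications. Bloem, Chatterjee, Jacobs and Könighofer [1] extended AGS to processes with local variables and proposed an incremental way of using it. One replaces a single process, re-establishes the AGS conditions, and may then continue with the other process. For a variant of Peterson's protocol, they found such *modular refinement* to be faster than synthesis from scratch.

How far can this method go? One would like to know that every solution can be reached in this way. Failing that, one would like an algorithm that recognizes when the whole system has to be rebuilt. We show that under partial information both are impossible, and we identify cases in which the method is complete.

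**Undecidability of modular refinement.** We construct a fixed sketch in which two processes take turns and one of them has three local bits. All other variables are shared, and the specification is an invariant. It is undecidable whether a given solution can be refined into a fixed memoryless solution. The number of replacements, when finite, is not bounded by any computable function of the size of the given solution. With an LTL safety specification, a single local bit gives the same results.

This does not follow from the undecidability of synthesis. Both solutions are given, and one process sees every state variable, as in the hierarchical settings where synchronous synthesis is decidable [3,4]. The difficulty is that even a fully informed process cannot see *which implementation* of its partner is running. We use this to store an element of a finitely presented group across the successive versions of the program.

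**Memoryless solutions.** If all solutions must be memoryless, modular refinement is PSPACE-complete for explicitly given sketches, already for invariants under perfect information. Our reduction also shows that finding a memoryless AGS solution is NP-complete in this setting. Unless P = NP, this corrects the first entry of Table 1 in [1].

**Algorithms for modular refinement.** If the processes take turns, have no local variables, and have next-free specifications, then four replacements always suffice and can be necessary. Four also suffice for any two-process sketch once an unused shared bit is added.

## 2 Motivating Example

**Sketch.** Process P1 moves a local cursor `pos` on a ring with slots $0,\dots,4$. A legal move changes the cursor by at most one slot. The environment may freeze the system by raising the input `req`. Process P2 must then lock a *window*, which is one slot or two adjacent slots. Question marks denote the choices to be synthesized.

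```
shared: turn:=2; stop:=F; win:={0};     local to P1: pos:=0;

P1, when turn=1:                 P2, when turn=2:
  if (!stop)                       if (!stop & req) {
    pos := ?; // a legal move        win := ?; // a window
  turn := 2;                         stop := T; }
                                   turn := 1;
```
*Listing 1. Sketch with a hidden cursor.*

**Specification.** Both processes have the invariant $\Box(\mathtt{stop}\to\mathtt{pos}\in\mathtt{win})$. In one solution the cursor advances in every turn, and P2 tracks it by counting. Suppose we now also require $\Box(\mathtt{pos}=0)$. The stronger specification has an obvious memoryless solution.

**Failure of modular refinement.** This new solution cannot be reached. Record the cursor as an integer, without reducing modulo 5, and consider two versions of P1 that work with the same P2. Their cursors always lie in a common window, so their difference is $-1$, $0$ or $1$ modulo 5. The difference starts at 0 and changes by at most 2 per turn, so it stays in $\{-1,0,1\}$ as an integer. Hence $N$ replacements shift the cursor by at most $N$ at any time. No finite sequence of them stops the rotation.

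**Long sequences of replacements.** A cursor that makes $k$ laps forward and $k$ laps back can be stopped, by lowering its maximum one slot at a time. This takes at least $5k$ replacements, although the solution has only $O(\log k)$ bits of memory. In Section 4 we replace the integers by a group with an undecidable word problem, and still use only three bits for the cursor.

## 3 Definitions

We use the two-process model of [1], with specifications over state variables.

**Processes and implementations.** Process $P_i$ has state variables $X_i$ that it can read and write, state variables $O_i\subseteq X_{3-i}$ that it can read, inputs $Y_i$, and a transition function that computes new values for $X_i$. The inputs $C_i\subseteq Y_i$ are *controllable* and stand for the question marks. The pair $(P_1,P_2)$ is a *sketch*, and a *state* is a valuation of $X_1\cup X_2$. We group bits into finite-domain variables, and read a meaningless choice as a default option.

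A state variable is *local* if only one process can read it. A sketch has *perfect information* if there are no local variables and $Y_1=Y_2$. In all our constructions, $Y_1=Y_2$ and $C_1=C_2$.

An *implementation* $Q_i$ is a refinement of $P_i$ in the sense of [1], together with an initial value for its private memory. It is thus a finite-state machine that, in each step of $P_i$, reads the visible state variables and the uncontrollable inputs and chooses $C_i$. It is *$b$-bounded* if it has at most $b$ bits of memory, and *memoryless* if $b=0$.

**Executions.** Executions start in a given state. In each step, a scheduler selects a process and the environment chooses its uncontrollable inputs. (Unlike [1], we do not fix the very first input.) An unimplemented process chooses $C_i$ arbitrarily. An execution is *fair* if both processes are selected infinitely often. We write $A\parallel B\models\Phi$ if the state sequences of all fair executions satisfy $\Phi$.

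A sketch is *alternating* if it has a shared variable `turn` with the following property. If $\mathtt{turn}=i$, a step of $P_i$ sets $\mathtt{turn}:=3-i$. Otherwise the step is *idle* and leaves the state unchanged.

**Assume-guarantee synthesis.** An *instance* consists of a sketch, a start state, and LTL specifications $\Phi_1,\Phi_2$. An *invariant* is a formula $\Box B$ with $B$ propositional. A pair $(Q_1,Q_2)$ is a *solution* if

- (A1) $Q_1\parallel P_2\models\Phi_2\to\Phi_1$,
- (A2) $P_1\parallel Q_2\models\Phi_1\to\Phi_2$, and
- (A3) $Q_1\parallel Q_2\models\Phi_1\wedge\Phi_2$.

If $\Phi_1=\Phi_2$, only (A3) matters.

**Modular refinement.** A *replacement* changes one component of a solution to any other implementation of the same process, provided that the result is again a solution. The *distance* $d(S,S')$ is the least number of replacements leading from $S$ to $S'$, or $\infty$ if there is no such sequence. The *modular refinement problem* asks whether two given solutions have finite distance.

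## 4 Complexity and Decidability of Modular Refinement

We first reduce questions about replacements to questions about walks, and then encode a group in these walks.

### 4.1 Tracks

A *track* consists of a finite set of *places*, a start place $o$, and for each time $t\ge0$:

- an undirected graph $H_t$ on some of the places, with $o$ a vertex of $H_0$;
- a set of *legal moves* from vertices of $H_t$ to vertices of $H_{t+1}$, at least one from each vertex.

Both depend only on $t$ modulo a period $m$. A *window* at time $t$ is a single vertex of $H_t$ or the two ends of one of its edges.

A *walk* is a sequence $x_0=o,x_1,x_2,\dots$ of places that follows legal moves. Walks $x,y$ are *close* if $\{x_t,y_t\}$ is a window for every $t$. A *chain* of length $N$ is a sequence of $N+1$ walks in which consecutive walks are close.

The instance of a track is Listing 1 with start place $o$ and a shared clock modulo $m$, which P1 increments with each move. The clock determines the legal moves and the windows. Both specifications are $\Box(\mathtt{stop}\to\mathtt{pos}\in\mathtt{win})$.

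For an ultimately periodic walk $x$, let $S(x)$ be the solution in which both processes count their non-idle steps, P1 follows $x$, and P2 answers a request at time $t$ with $\{x_t\}$.

**Lemma 1.** *Let $x,y$ be ultimately periodic walks.*

1. *If $d(S(x),S(y))\le N$, there is a chain of length $N$ from $x$ to $y$.*
2. *If there is such a chain, then $d(S(x),S(y))\le 2N+1$.*
3. *Given $x,y,N$, it is decidable whether there is such a chain.*

*Proof.* Item 1: Consider the execution without idle steps in which all uncontrollable inputs are false. In it, P2 changes only `turn`. So the resulting walk $x(Q_1)$ depends only on $Q_1$.

Let $a_t(Q_2)$ be the window chosen if we follow this execution but raise `req` at time $t$. It depends only on $Q_2$, since P2 cannot read `pos`. Every solution satisfies $x_t(Q_1)\in a_t(Q_2)$ for all $t$. Thus replacing $Q_2$ leaves the walk unchanged, and replacing $Q_1$ yields a close walk.

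Items 2 and 3: Chains $x^0,\dots,x^N$ from $x$ to $y$ are the infinite paths from an initial node in a computable finite graph. A node records the tuple $(x^0_t,\dots,x^N_t)$, the value $t\bmod m$, and the current positions in the finite descriptions of $x$ and $y$. So existence is decidable. Moreover, if a chain exists, then one exists whose walks are all ultimately periodic.

For $j=0,\dots,N-1$, first let P2 answer $\{x^j_t,x^{j+1}_t\}$, and then let P1 follow $x^{j+1}$. Finally let P2 answer $\{y_t\}$. These implementations count only non-idle steps, so each pair is a solution under every schedule. ∎

### 4.2 A Track with Eight Places

We use two classical results [5, Ch. IV]. There is a finitely presented group $G_0$ with an undecidable word problem (Novikov and Boone). Every finitely presented group embeds in a finitely presented group with two generators (Higman, Neumann and Neumann).

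Embed the free product $G_0*\langle z\rangle$ in a finitely presented group $G$ with generators $\alpha,\beta$. For $u\in G_0$, the commutator $uzu^{-1}z^{-1}$ is trivial if $u=1$ and has infinite order otherwise. Hence **it is undecidable whether a word in $\alpha^{\pm1},\beta^{\pm1}$ has finite order in $G$.** Fix a finite presentation of $G$ with nonempty relators.

**Base graph.** Let $\Gamma$ be the complete bipartite graph with sides $\{o,p\}$ and $\{c_0,c_1,c_2\}$. Label its directed edges with elements of $G$: put $\lambda(o,c_1)=\alpha$ and $\lambda(o,c_2)=\beta$, give the reversed edges the inverse labels, and give all other edges the label 1. The label of a path is the product of its edge labels.

The loops $o\,c_1\,p\,c_0\,o$ and $o\,c_2\,p\,c_0\,o$ have labels $\alpha$ and $\beta$. By reversing and concatenating them, we obtain for every word $w$ a loop $\bar w$ at $o$ with label $w$.

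**Rounds.** The places are the five vertices of $\Gamma$ and three further places $f,g,h$. One period of the track is called a *round*. Staying in place is legal unless we say otherwise. A round has two parts.

First, there is one *edge step* for each edge $e$ of $\Gamma$. The graph before and after it is $\Gamma$, and a walk may cross $e$ in either direction.

Second, there is one *sweep* for each relator. Let $r_0\dots r_\ell$ be the loop of the relator, so $r_0=r_\ell=o$. The sweep has steps $0,\dots,\ell$. Before step 0 and after step $\ell$, the graph is $\Gamma$. After step $j<\ell$, the graph is $\Gamma_j$, which consists of $\Gamma$ and the additional path
$$o-f-g-h-r_j .$$
The moves are as follows.

- In step 0, a walk at $o$ may move to $f$, $g$ or $h$.
- In step $j$ with $0<j<\ell$, a walk at $h$ may move to $r_j$.
- In step $\ell$, a walk at $f$, $g$ or $h$ must move to $o$.

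Thus a sweep attaches a handle to $\Gamma$, slides one end of it around the relator, and removes it again. All relators use the same three places.

**Walks for words.** A *lazy path* is a sequence of vertices of $\Gamma$ in which consecutive vertices are adjacent or equal. A step between equal vertices is a *pause*. We execute a lazy path by spending one round on each of its steps, crossing the required edge in its edge step and staying in place otherwise.

For a word $w$, let $x^w$ be the walk that executes $\bar w$ followed by one pause, and repeats this forever. Let $o^\omega$ be the constant walk.

**Lemma 2.** *If there is a chain from $x^w$ to $o^\omega$, then $w$ has finite order in $G$.*

*Proof.* We extend the labels to the handle and to moves. In a sweep, let $\rho_j$ be the label of $r_0\dots r_j$, so that $\rho_0=\rho_\ell=1$. In $\Gamma_j$ put
$$\lambda(o,f)=\lambda(f,g)=\lambda(g,h)=1,\qquad \lambda(h,r_j)=\rho_j .$$
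Reversed edges have inverse labels, and $\lambda(u,u)=1$.

A move that crosses an edge in an edge step has the label $\mu$ of that edge. The move from $h$ to $r_j$ in step $j$ has label $\mu=\rho_j$. All other moves, including stays, have label $\mu=1$.

Suppose $u\to u'$ and $v\to v'$ are legal in the same step, $\{u,v\}$ is a window before it, and $\{u',v'\}$ is a window after it. We claim that
$$\mu(u,u')\,\lambda(u',v')=\lambda(u,v)\,\mu(v,v'),\tag{1}$$
where each $\lambda$ is taken in the graph of the respective time.

If both walks stay, (1) holds because an edge present in two consecutive graphs has the same label in both. For the edge from $h$ into $\Gamma$, note that $r_{j-1}\ne r_j$. Since (1) is symmetric in the two walks, we may now assume $u\ne u'$.

*Edge step for $e$.* If $v\notin e$, then $v=v'$ is adjacent to both ends of $e$. This is impossible because $\Gamma$ is bipartite. So all four places lie in $e$, and (1) holds.

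*Step 0 of a sweep.* Here $u=o$ and $u'\in\{f,g,h\}$. Then $v'\in\{o,f,g,h\}$, so $v=o$. All labels in (1) are 1.

*Step $j$ with $0<j<\ell$.* Here $u=h$ and $u'=r_j$, so $v\in\{g,h,r_{j-1}\}$.

- If $v=g$, then $v'=g$. This is excluded because $g$ has no neighbour in $\Gamma$.
- If $v=h$ and $v'=r_j$, both sides of (1) equal $\rho_j$.
- If $v=v'=h$, both sides equal 1.
- If $v=v'=r_{j-1}$, then (1) reads $\rho_j\,\lambda(r_j,r_{j-1})=\rho_{j-1}$, which is true.

*Step $\ell$.* All moves have label 1, and $u'=o$. If $v\in\{o,f,g,h\}$, all labels in (1) are 1. Otherwise $u=h$ and $v=v'=r_{\ell-1}$. Then (1) reads $\lambda(o,r_{\ell-1})=\rho_{\ell-1}$, which holds because $\rho_\ell=1$.

This proves the claim. Let $\mathrm{val}_t(x)$ be the product of the labels of the first $t$ moves of $x$. By (1) and induction on $t$, close walks $x,y$ satisfy
$$\mathrm{val}_t(y)=\mathrm{val}_t(x)\,\lambda(x_t,y_t).$$
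At the end of a round the graph is $\Gamma$, so the last factor lies in $\{1,\alpha^{\pm1},\beta^{\pm1}\}$.

After $k$ repetitions, $x^w$ has value $w^k$, while $o^\omega$ has value 1. A chain of length $N$ therefore expresses every $w^k$ as a product of at most $N$ generators and inverses. There are only finitely many such products, so $w$ has finite order. ∎

**Lemma 3.** *If $w$ has finite order in $G$, there is a chain from $x^w$ to $o^\omega$.*

*Proof.* A *segment* is a finite sequence of places that follows legal moves through a whole number of rounds. It may start at any vertex of $\Gamma$. Write $s\approx s'$ if $s$ and $s'$ are joined by a chain of segments that all have the same length and the same endpoints. This equivalence is compatible with concatenation. We identify lazy paths with their executions.

For an edge $uv$ of $\Gamma$ we have
$$uuv\approx uvv,\qquad uvu\approx uuu.\tag{2}$$
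Indeed, these segments stay within $\{u,v\}$, which is a window at all times.

For the loop $r_0\dots r_\ell$ of a relator, we claim that
$$o\,r_0r_1\dots r_\ell\ \approx\ o\,o\dots o.\tag{3}$$
Define segments $W_0,\dots,W_\ell$ of $\ell+1$ rounds each. In its first round, $W_0$ stays at $o$. For $j\ge1$, the segment $W_j$ moves to $h$ in step 0 of this relator's sweep, moves to $r_j$ in step $j$, and otherwise stays in place. After the first round, each $W_j$ pauses for $j$ rounds and then executes $r_j\dots r_\ell$. Thus $W_0$ is the left side of (3).

For $j<\ell$, the segments $W_j$ and $W_{j+1}$ agree before step $j$ of the sweep. After that step they are at $r_j$ and $h$, which are adjacent in $\Gamma_j$. After the next step, and until the end of round $j+2$, both lie in $\{r_j,r_{j+1}\}$. From then on they agree. So they are close.

Finally, $W_\ell$ is at $h$ while the handle is present in its first sweep for this relator, and at $o$ at all other times. Replacing $h$ by $g$, then by $f$, and then by $o$ gives three more close pairs. This proves (3).

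Now let $k\ge1$ with $w^k=1$, and let $u$ be the word $w^k$. It can be reduced to the empty word by inserting and deleting relators and pairs of mutually inverse letters. So $\bar u$ can be reduced to the trivial loop by inserting and deleting relator loops and backtracks $v\,v'\,v$. Choose $M$ larger than the length of every loop in this reduction.

The first relation in (2) moves pauses to any position in a lazy path. The second relation and (3) carry out each insertion or deletion by consuming or releasing pauses. Hence $\bar u$ followed by $M$ pauses is equivalent to a constant segment.

The first $kM$ repetitions of $x^w$ contain $M$ copies of $\bar u$, interspersed with $kM$ pauses. Move all pauses behind the first copy and erase that copy. This only increases the number of pauses, so we can erase the other copies in turn.

We obtain a finite chain of segments from $o$ to $o$ that ends in a constant segment. Repeating each segment of this chain forever gives a chain from $x^w$ to $o^\omega$. ∎

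### 4.3 Complexity Results

Table 1 summarizes our results. The last two columns are proved in Section 5.

| | Memoryless solutions only | Finite memory, local variables | Finite memory, no local variables | Finite memory, unused shared bit |
|---|---|---|---|---|
| Invariants | PSPACE-complete | undecidable (3 local bits) | distance ≤ 4 | distance ≤ 4 |
| Next-free LTL | PSPACE-complete | undecidable (1 local bit) | distance ≤ 4 | distance ≤ 4 |

*Table 1. Modular refinement for alternating two-process sketches.*

#### Finite Memory, Partial Information

**Theorem 1.** *There are a fixed alternating instance and a memoryless solution $S_0$ with the following properties. The specifications are one and the same invariant, and the only departure from perfect information is three local bits of $P_1$.*

1. *It is undecidable whether a given solution $S$ satisfies $d(S,S_0)<\infty$.*
2. *No computable function of $b$ bounds the finite distances from $b$-bounded solutions to $S_0$. Nor does any computable function of $b$ bound the memory that the intermediate solutions need.*
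3. *Items 1 and 2 also hold for a fixed instance with a single local bit, if the invariant is replaced by a next-free LTL safety formula.*

*Proof.* Item 1: Take the instance of the track from Section 4.2. Its eight places fit into three bits. Let $S_0=S(o^\omega)$, which needs no memory. The solution $S(x^w)$ is computable from $w$. By Lemmas 1–3, it has finite distance from $S_0$ exactly when $w$ has finite order in $G$.

Item 2: A computable bound on the distance would bound the length of the chain. Then Lemma 1(3) would decide whether $w$ has finite order. A computable bound on the memory would leave finitely many candidate pairs. We could model check each of them and search the resulting finite graph, which would again decide the question.

Item 3: Split each move of P1 into a block of three turns, counted by a shared variable. During a block, P1 writes the three bits of its next place, one after another, into its single local bit. Process P2 reacts to `req` only between blocks. The common specification forbids two things:

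- a block that does not encode a legal successor of the previous place;
- a window that does not contain the place encoded last.

Before the first block, that place is $o$.

Delete consecutive repetitions of states from the state sequence. The two conditions then become a finite list of forbidden prefixes and factors. A prefix $s_1\dots s_k$ is expressed by
$$s_1\wedge\big(s_1\,\mathsf U\,(s_2\wedge(s_2\,\mathsf U\cdots s_k))\big),$$
and a factor by the same formula under $\Diamond$. So the specification is a next-free LTL safety formula.

Every solution again determines a walk and a sequence of windows, and the proof of Lemma 1 is unchanged. Items 1 and 2 follow as before. ∎

The three-bit construction has two further consequences.

*Stronger specifications.* The target can be given by a stronger specification, as in [1]. Add $\Box(\mathtt{pos}=o)$ to $\Phi_1$. Then $S_0$ solves the stronger instance, and every solution that meets the new requirement has the walk $o^\omega$. So it is undecidable whether replacements in the original instance lead from a given solution to *any* solution that meets the new requirement.

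*Memoryless endpoints.* If the sketch is part of the input, both given solutions can be memoryless. It suffices to let the shared clock count modulo the period of $x^w$. The intermediate solutions may still use memory.

#### Memoryless Solutions

Here the transition functions are given as explicit tables, in line with the size measure of [1]. We use two results of Gopalan, Kolaitis, Maneva and Papadimitriou [6]. It is PSPACE-complete to decide whether two satisfying assignments of a 3-CNF formula are joined by single-variable flips through satisfying assignments. For formulas with $n$ variables, a shortest such sequence can have length $2^{\Omega(\sqrt n)}$.

**Theorem 2.** *For explicitly given instances:*

1. *If only memoryless solutions are allowed, the modular refinement problem is PSPACE-complete, and finite distances can be $2^{s^{\Omega(1)}}$ for instances of size $s$.*
2. *For invariants, deciding whether a memoryless solution exists is NP-complete.*

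*All these lower bounds hold for alternating instances with invariants and perfect information.*

*Proof.* A memoryless implementation has polynomial size. Conditions (A1)–(A3) can be model checked in polynomial space for LTL, and in polynomial time for invariants. This gives membership in NP in Item 2. For Item 1, guess the replacements one at a time and apply Savitch's theorem.

For the lower bounds, let $\varphi$ be a 3-CNF formula with $n$ variables in which no clause contains complementary literals. Apart from `turn`, the sketch has one shared variable `node`, initially `start`. Process P2 moves first.

| `node` | Process | Next value |
|---|---|---|
| `start` | P2 | chooses `ok` or `foul` |
| `ok` | P1 | the clause named by the input |
| clause $c$ | P2 | chooses a literal of $c$ |
| `foul` | P1 | chooses $\hat l$ with $l\in\{v,\neg v\}$, where the input names the variable $v$ |
| $\hat l$ | P2 | the literal $l$ |
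| literal $l$ | P1 | chooses `yes` or `no` |

The values `yes` and `no` are never left. Let
$$\Phi_1=\Box(\mathtt{node}\notin\{\mathtt{foul},\mathtt{no}\}),\qquad \Phi_2=\Box(\mathtt{node}\ne\mathtt{no}).$$
Condition (A2) always holds. Condition (A1) says that P1 must reach `no` after `foul`.

Let $(Q_1,Q_2)$ be a memoryless solution. Let $T$ be the set of literals at which $Q_1$ chooses `yes` for every input. Let $D$ be the set of literals that $Q_2$ chooses at some clause for some input.

By (A1), the literal that $Q_1$ picks for a variable after `foul` is not in $T$. So $T$ contains no complementary pair. By (A3), $Q_2$ chooses `ok` and $D\subseteq T$. Since $D$ meets every clause, the assignments that make all of $D$ true form a nonempty subcube of satisfying assignments.

Conversely, a satisfying assignment $\sigma$ yields a memoryless solution $S_\sigma$. Process P1 says `yes` exactly at the true literals, and picks the false literal after `foul`. Process P2 chooses `ok`, and then the first true literal of the clause. This proves Item 2.

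If satisfying assignments $\sigma,\sigma'$ differ in one variable, every clause has a literal that is true under both. Let P2 switch to such literals, then replace P1, and then replace P2 again. This leads from $S_\sigma$ to $S_{\sigma'}$.

In the other direction, replacing $Q_1$ leaves the subcube unchanged. Replacing $Q_2$ gives an intersecting subcube, because both sets $D$ lie in the same $T$. The subcube of $S_\sigma$ contains $\sigma$. So $d$ replacements from $S_\sigma$ to $S_{\sigma'}$ yield a sequence of at most $(d+1)n$ flips from $\sigma$ to $\sigma'$. Item 1 now follows from [6]. ∎

Theorem 1(i) of [1] states that the problem in Item 2 is polynomial under perfect information. Its proof assumes that memory does not help for safety objectives. In our instance it does: one bit recording a visit to `foul` gives a solution for every $\varphi$. The first step of the sketch ignores the input, so our convention about the first input plays no role here.

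## 5 Algorithms for Modular Refinement

We now give two cases in which modular refinement always succeeds. In both, we construct intermediate implementations that can follow either the old or the new solution.

**Theorem 3.** *Two solutions have distance at most four in each of the following cases.*

1. *The sketch is alternating, has no local variables, and the specifications are next-free. Here distance four occurs, even for invariants.*
2. *The instance is arbitrary, and we extend it by a shared bit, initially 0, that either process may set in any of its steps. The specifications and the two given solutions do not use this bit.*

*Proof.* Let the solutions be $(Q_1,Q_2)$ and $(Q'_1,Q'_2)$. In both cases we construct $R_1,R_2$ such that every pair in
$$(Q_1,Q_2),\ (R_1,Q_2),\ (R_1,R_2),\ (Q'_1,R_2),\ (Q'_1,Q'_2)\tag{4}$$
is a solution.

Item 1: The *history* of an execution is its state sequence with the idle steps removed. Next-free formulas depend only on the history, and both processes can observe it.

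For an implementation $Q$ of $P_i$, let $L(Q)$ be the set of finite histories of $Q\parallel P_{3-i}$. This set is prefix-closed. It is also regular, since one can track the memory values of $Q$ that are compatible with a history. We need three facts.

- (a) An infinite history whose prefixes all lie in $L(Q)$ belongs to a fair execution of $Q\parallel P_{3-i}$. This is König's lemma, applied to the memory values of $Q$ at its non-idle steps.
- (b) A history belongs to $Q_1\parallel Q_2$ exactly when it belongs to both $Q_1\parallel P_2$ and $P_1\parallel Q_2$. Indeed, it contains all state variables, and the inputs and idle steps of the two processes can be chosen independently.
- (c) Moves of $P_{3-i}$ never lead out of $L(Q)$. From a history in $L(Q)$, process $P_i$ can stay in $L(Q)$ by choosing a compatible memory value and acting as $Q$ would on the actual input. We call this *following* $Q$.

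Let $K=L(Q_1)\cap L(Q_2)$ and $K'=L(Q_1')\cap L(Q_2')$. Define two finite-state implementations.

- $R_1$ follows $Q_1$. If on one of its turns the history lies in $K'\setminus K$, it switches permanently to following $Q_1'$.
- $R_2$ follows $Q_2'$. If on one of its turns the history lies in $K\setminus K'$, it switches permanently to following $Q_2$.

Every history of $R_1\parallel P_2$ has all its prefixes in $L(Q_1)$ or all its prefixes in $L(Q_1')$. By (a), $R_1$ satisfies (A1). Symmetrically, $R_2$ satisfies (A2).

It remains to check (A3). In $R_1\parallel Q_2$, the history stays in $K$ and $R_1$ never switches. Likewise, in $Q_1'\parallel R_2$ it stays in $K'$.

In $R_1\parallel R_2$, no process switches while the history lies in $K\cap K'$. Suppose P1 makes the first move that leaves this set. By (c), the new history still lies in $L(Q_1)$, $L(Q_2)$ and $L(Q_2')$, and hence in $K\setminus K'$. So $R_2$ switches, and the history stays in $K$ forever. If P2 makes that move, the history stays in $K'$ by symmetry.

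In every case, (a) and (b) show that the history belongs to one of the two given solutions. This proves (A3).

For tightness, let the first non-idle step store an input that names a leader. Each process then writes one bit, the leader first, and the common invariant requires the two bits to agree once both are written. In the old solution both processes always write 0. In the new one they always write 1.

A sequence of at most three replacements changes some process exactly once, directly from its old to its new implementation. Its partner must work with both. But when the partner is the leader, it writes before the other process has made any choice. So its bit would have to be both 0 and 1.

Item 2: In its first step, each $R_i$ reads the new bit and sets it to 1.

- If $R_1$ reads 0, it runs $Q_1$ throughout. Otherwise it runs $Q_1'$.
- If $R_2$ reads 0, it runs $Q_2'$ throughout. Otherwise it runs $Q_2$.

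Whatever its partner does, $R_i$ behaves on the original variables as $Q_i$ or as $Q_i'$ for the entire execution. This gives (A1) and (A2).

The pair $(R_1,Q_2)$ runs the old solution, and $(Q_1',R_2)$ runs the new one. The pair $(R_1,R_2)$ runs the old solution if P1 is scheduled first, and the new one otherwise. So (A3) holds throughout (4). ∎

## 6 Related Work

**Assume-guarantee synthesis.** Chatterjee and Henzinger [2] introduced AGS. Partial information and iterated replacement come from [1], which observes that replacement is sound but does not study which solutions it can reach. Brenguier, Raskin and Sankur [7] point out that components of different AGS solutions cannot be freely combined, and propose a synthesis rule for which they can. We know of no earlier bound on the distance between AGS solutions. The undecidability results for distributed synthesis [3,4,8] concern the existence of a solution.

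**Updates of distributed systems.** Components that support several versions, and version tags that select between them, are established techniques [9,10]. Theorem 3 adapts them to the AGS conditions. Its second item uses the standard test-and-set protocol for two-process consensus [11]. Live synthesis [12] transfers pending obligations within a running system, whereas our replacements take place between executions.

**Walks and groups.** Gafni and Koutsoupias [13] and Herlihy and Rajsbaum [14] derived the undecidability of distributed tasks from the contractibility of loops. Wrochna [15] used homotopy to study the reconfiguration of graph homomorphisms.

The closest techniques come from symbolic dynamics. Chandgotia and Marcus [16] studied the distance between walks under pointwise adjacency. Gao, Jackson, Krohne and Seward [17] and Chandgotia, Gangloff, Hellouin de Menibus and Oprocha [18] encoded finitely presented groups in graphs to obtain undecidability results. The idea of a group-valued invariant for close walks is taken from this line of work. There, the graph grows with the presentation. Our sliding handle moves the presentation into the shared clock, so eight hidden values suffice for every finitely presented group with two generators.

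## 7 Conclusion

Modular refinement is sound, but under partial information it is incomplete, and no algorithm can tell when it succeeds. For alternating two-process sketches with next-free LTL specifications, we found the exact threshold. Without local variables, four replacements always suffice. With one local bit, the problem is undecidable. A designer can avoid this by reserving one shared bit for version changes and allowing the intermediate versions to use memory.

For invariants, our undecidability proof uses three local bits. We have not determined whether one or two are enough.

## References

1. R. Bloem, K. Chatterjee, S. Jacobs, R. Könighofer. Assume-guarantee synthesis for concurrent reactive programs with partial information. TACAS 2015. Numbering refers to the extended version, arXiv:1411.4604.
2. K. Chatterjee, T. A. Henzinger. Assume-guarantee synthesis. TACAS 2007.
3. A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.
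4. B. Finkbeiner, S. Schewe. Uniform distributed synthesis. LICS 2005.
5. R. C. Lyndon, P. E. Schupp. *Combinatorial Group Theory*. Springer, 1977.
6. P. Gopalan, P. G. Kolaitis, E. Maneva, C. H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. SIAM J. Comput. 38(6), 2009.
7. R. Brenguier, J.-F. Raskin, O. Sankur. Assume-admissible synthesis. Acta Informatica 54(1), 2017.
8. S. Schewe, B. Finkbeiner. Synthesis of asynchronous systems. LOPSTR 2006.
9. S. Ajmani, B. Liskov, L. Shrira. Modular software upgrades for distributed systems. ECOOP 2006.
10. M. Reitblatt, N. Foster, J. Rexford, C. Schlesinger, D. Walker. Abstractions for network update. SIGCOMM 2012.
11. M. Herlihy. Wait-free synchronization. ACM TOPLAS 13(1), 1991.
12. B. Finkbeiner, F. Klein, N. Metzger. Live synthesis. ATVA 2021.
13. E. Gafni, E. Koutsoupias. Three-processor tasks are undecidable. SIAM J. Comput. 28(3), 1999.
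14. M. Herlihy, S. Rajsbaum. The decidability of distributed decision tasks. STOC 1997.
15. M. Wrochna. Homomorphism reconfiguration via homotopy. SIAM J. Discrete Math. 34(1), 2020.
16. N. Chandgotia, B. Marcus. Mixing properties for hom-shifts and the distance between walks on associated graphs. Pacific J. Math. 294, 2018.
17. S. Gao, S. Jackson, E. Krohne, B. Seward. Continuous combinatorics of abelian group actions. arXiv:1803.03872.
18. N. Chandgotia, S. Gangloff, B. Hellouin de Menibus, P. Oprocha. Undecidability of the block gluing classes of homshifts. arXiv:2507.21342.
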